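# ONE HIGHLY REDUNDANT DICTIONARY IS ASYMPTOTICALLY OPTIMAL FOR A GAUSSIAN SIGNAL UNDER EVERY CONCAVE SPARSENESS MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparsely the best dictionary of $K$ atoms can represent a Gaussian signal in dimension $N$, when $K/N\to\infty$ and $\log K=o(N)$. The answer is an explicit formula. It holds for every concave sparseness measure when the squared error is penalized, and for exact representations under an integrability condition on the measure. It is sharp to first order whenever a positive fraction of the eigenvalues of the covariance are comparable to the largest one. A single dictionary attains it for all these measures, and a damped Matching Pursuit finds the representations. The main step is a lower estimate valid for arbitrary dictionaries, which follows from a new entropy inequality for sums of dependent random vectors. In the same regime we obtain the sharp constant for the largest volume radius of the $\tau$-convex hull of $K$ unit vectors, $0<\tau<1$.

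*Keywords:* sparse representation, dictionary design, sparseness measure, Matching Pursuit, entropy inequality, non-convex optimization.

## 1. Introduction

A **dictionary** in $\mathbb R^N$ is a matrix $\mathbf D=[g_1,\dots,g_K]$ whose columns, the atoms, have unit Euclidean norm. Gribonval and Nielsen [12] measure the sparseness of a coefficient vector by
$$\|x\|_f:=\sum_k f(|x_k|).$$
Here $f$ belongs to the class $\mathcal M$ of nonzero, non-decreasing functions on $[0,\infty)$ with $f(0)=0$ and $f(t)/t$ non-increasing. For $f(t)=t^\tau$ we write $\|x\|_\tau=\sum_k|x_k|^\tau$.

They proved that a highly sparse representation is the sparsest one for all $f\in\mathcal M$ at once. Most signals have no such representation. For these, the relevant quantity is the **cost**
$$\mathcal E_{f,\lambda}(\mathbf D,y):=\inf_x\big\{\|x\|_f+\lambda\|y-\mathbf Dx\|^2\big\},\qquad 0<\lambda\le\infty,\tag{1}$$
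where $\lambda=\infty$ imposes $y=\mathbf Dx$. Dictionary learning [15] seeks to minimize its average over $\mathbf D$. Given a class of signals and a number $K$ of atoms, we ask:

1/ how small can the cost be made by the choice of the dictionary?

2/ must the dictionary be redesigned when the sparseness measure changes?

We answer both questions for Gaussian signals and concave $f\in\mathcal M$, in the **highly redundant regime**
$$L:=2\log(K/N)\to\infty,\qquad L/N\to0.\tag{2}$$
The answer is expressed through the functions
$$q_f(\rho):=\inf_{0<\kappa\le1}\frac{f(\kappa\rho)}{\rho\,\kappa(1-\kappa/2)},\qquad W(r)=W_{f,\lambda}(r):=\int_0^r\min\{q_f(\rho),2\lambda\rho\}\,d\rho.\tag{3}$$

**Theorem 1.** *Assume (2). Let $Y$ be a centered Gaussian vector with covariance $\Sigma/L$, where $\Sigma$ has eigenvalues $1\ge r_1^2\ge\dots\ge r_N^2>0$. There is a dictionary $\mathbf D^\star$ of $K$ atoms, depending only on an ordered eigenbasis of $\Sigma$, with the following property. Fix a concave $f\in\mathcal M$, $\lambda\in(0,\infty]$ and $\varepsilon>0$. If $\lambda=\infty$, assume $\int_0^1f(t)\,dt/t<\infty$. Then:*

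1. *For every dictionary $\mathbf D$ of $K$ atoms, with probability tending to one uniformly in $\mathbf D$,*
$$\mathcal E_{f,\lambda}(\mathbf D,Y)\ge\frac1L\sum_iW(r_i)-\varepsilon\frac NL.$$
2. *With probability tending to one, a damped Matching Pursuit in $\mathbf D^\star$ produces $x$ (as a limit, if $\lambda=\infty$) with*
$$\|x\|_f+\lambda\|Y-\mathbf D^\star x\|^2\le\frac1L\sum_iW(r_i)+\varepsilon\frac NL.$$

*For large $N$, both estimates also hold in expectation.*

The factor $1/L$ in the covariance fixes the units so that the useful coefficients are of order one. Nothing is assumed about the coherence or the structure of $\mathbf D$.

For $f(t)=t^\tau$ and $\lambda=\infty$ we have $W(r)=c_\tau r^\tau$, where
$$c_\tau=\frac{2-\tau}{\tau}\left(\frac{2-\tau}{2-2\tau}\right)^{1-\tau}\quad(0<\tau<1),\qquad c_1=1.\tag{4}$$
In this case the result has a geometric form. The volume radius of a set is the radius of a Euclidean ball with the same volume.

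**Theorem 2.** *Assume (2), fix $0<\tau\le1$, and let $B_\tau(\mathbf D):=\{\mathbf Dx:\|x\|_\tau\le1\}$. Over all dictionaries of $K$ atoms, the largest inradius and the largest volume radius of $B_\tau(\mathbf D)$ are both*
$$(1+o(1))\,c_\tau^{-1/\tau}\,(L/N)^{1/\tau-1/2}.$$

The two ends of the scale are classical in substance. For the $\ell^0$ measure, counting arguments give lower estimates for arbitrary dictionaries [9, 1], and successive greedy encoding attains Shannon's rate-distortion function [20]. For $\ell^1$, the volume problem is that of Bárány and Füredi [3], Carl and Pajor [6] and Gluskin [11]. Its constant in the regime (2) follows from Urysohn's inequality and economical coverings of the sphere [5].

For $0<\tau<1$, the order of magnitude in Theorem 2 is known, see [13] and, for Gaussian dictionaries, [17]. To our knowledge the constant was not, nor was it known whether a structured dictionary could beat a random one. The threshold analyses of $\ell^1$ and $\ell^\tau$ minimization in [8, 21, 18] concern recovery in a random dictionary and do not compare dictionaries.

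The lower estimate for $\ell^0$ uses the number of possible expansions. The one for $\ell^1$ uses the correlation of the atoms with a Gaussian vector. For intermediate measures we show that an atom has one budget of information, which it must divide between these two uses. This leads to the following non-asymptotic inequality, in which $H$ denotes Shannon entropy in nats.

**Theorem 3.** *Let $f\in\mathcal M$ be concave and $0<\lambda<\infty$. Let $Y$ be a Gaussian vector whose covariance has eigenvalues $r_i^2>0$. Let $X_1,\dots,X_J$ be non-constant random vectors with finitely many values, depending on $Y$ and on each other in any way. Put $h_j=2H(X_j)$ and $\sigma_j^2=\mathbb E\|X_j\|^2$. Then*
$$\sum_jh_j\,f\big(\sigma_j/\sqrt{h_j}\big)+\lambda\,\mathbb E\Big\|Y-\sum_jX_j\Big\|^2\ge\sum_iW(r_i).$$

Section 2 collects the properties of the functions (3). Section 3 constructs $\mathbf D^\star$ and analyzes the algorithm, which is the easier half of Theorem 1. Section 4 proves the entropy inequality, and Section 5 applies it to arbitrary dictionaries. Section 6 treats the $\ell^\tau$ measures and shows that the optimal representation, unlike the dictionary, does depend on the measure.

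## 2. Concave sparseness measures and their costs

From now on $f\in\mathcal M$ is concave. We write
$$q(\rho):=\min\{q_f(\rho),2\lambda\rho\},$$
so that $W'=q$.

**Lemma 1.**

1. *We have $f(\rho)/\rho\le q_f(\rho)\le2f(\rho)/\rho$, and $q_f$ is non-increasing.*
2. *The function $q$ is positive and continuous, $\rho q(\rho)$ is non-decreasing, and $q(\rho)/\rho$ is non-increasing. In particular $v\mapsto W(\sqrt v)$ is concave when it is finite.*
3. *For each $z>0$ there are $\mu>0$ and $\beta\ge0$ such that*
$$f(t)\le\mu+\beta t^2\quad\text{for all }t\ge0,\tag{5}$$
*with equality at $t=z$.*
4. *If (5) holds, then $q(\rho)^2-2\mu q(\rho)/\rho\le4\mu\beta$ for all $\rho>0$.*

*Proof.* The upper bound in (1) is the choice $\kappa=1$. The rest of (1) holds because $f(t)/t$ is non-increasing. Since $f$ is non-decreasing, so is $\rho q_f(\rho)$. The two monotonicity properties force $q_f$ to be continuous, and (2) follows.

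For (3), let $a\in[0,f(z)/z]$ be a supergradient of $f$ at $z$. Then
$$f(t)\le f(z)+a(t-z)\le f(z)+\frac{a(t^2-z^2)}{2z},$$
so we take $\mu=f(z)-az/2$ and $\beta=a/(2z)$.

For (4), the definition of $q_f$ gives $q(\rho)(t-t^2/(2\rho))\le f(t)$ for $t\le\rho$. This extends to $t>\rho$, where the left side decreases. Hence $(\beta+q(\rho)/(2\rho))t^2-q(\rho)t+\mu$ is nonnegative for all real $t$, and its discriminant is at most zero. □

Thus $W(r)\le\lambda r^2$ for finite $\lambda$. For $\lambda=\infty$, $W$ is finite exactly when $\int_0^1f(t)\,dt/t<\infty$. In that case $W_{f,\lambda}\to W_{f,\infty}$ uniformly on $[0,1]$ as $\lambda\to\infty$.

**Example 1.** For $f(t)=t^\tau$ with $0\le\tau<1$, the infimum in (3) is attained only at
$$\kappa_\tau=\frac{2-2\tau}{2-\tau},$$
which gives (4). For $\ell^0$ we find $\kappa_0=1$ and $q_f(\rho)=2/\rho$, which recovers Shannon's logarithm. For $\ell^1$ the infimum is approached as $\kappa\to0$, and $q_f=1$.

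## 3. Sparse representations by damped Matching Pursuit

### 3.1. The algorithm

We say that $\mathbf D$ is **$c$-norming** if $\max_k|\langle v,g_k\rangle|\ge c\|v\|$ for all $v$. For such a dictionary and $0<\eta<1$, we use Matching Pursuit [14] with shortened steps, a device familiar from boosting [10].

Start from $x=0$ and $R=y$, and repeat the following.

- Put $\rho=c\|R\|$. Stop if $R=0$ or $q_f(\rho)>2\lambda\rho$.
- Choose $k$ maximizing $|\langle R,g_k\rangle|$, and $\kappa\in[\eta,1]$ minimizing the quotient in (3).
- Add $\kappa\rho\,\mathrm{sign}\langle R,g_k\rangle$ to $x_k$, and set $R=y-\mathbf Dx$.

**Proposition 1.** *If $\mathbf D$ is $c$-norming and $W$ is finite, then for every $y$ the output satisfies*
$$\|x\|_f+\lambda\|y-\mathbf Dx\|^2\le(1+\eta)\,c^{-2}\,W(c\|y\|).$$

*Proof.* Consider a step which changes $\rho$ into $\rho'$. Since $|\langle R,g_k\rangle|\ge\rho$,
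$$\rho^2-\rho'^2\ge c^2\rho^2\kappa(2-\kappa).\tag{6}$$
So $\rho$ decreases geometrically. The algorithm stops if $\lambda<\infty$, and it converges to an exact representation if $\lambda=\infty$.

For $\kappa<\eta$ the quotient in (3) is at least $f(\eta\rho)/(\eta\rho)$. Restricting to $\kappa\ge\eta$ therefore loses at most a factor $(1-\eta/2)^{-1}\le1+\eta$. While the algorithm runs we have $q_f(\rho)=q(\rho)$, so (6) and Lemma 1(2) give
$$f(\kappa\rho)\le(1+\eta)\frac{q(\rho)}{2\rho}\,\rho^2\kappa(2-\kappa)\le(1+\eta)c^{-2}\big(W(\rho)-W(\rho')\big).$$
We sum over the steps, using that $f$ is subadditive and lower semicontinuous. If the algorithm stops at $\rho$, the remaining term is $\lambda\|R\|^2=c^{-2}\lambda\rho^2=c^{-2}W(\rho)$. □

### 3.2. The dictionary

We need a standard covering estimate.

**Lemma 2.** *Assume (2), and fix $0<\eta<1$ and an integer $B\ge1$. If $d\sim N/B$, then $\lfloor K/B\rfloor$ independent uniform unit vectors in $\mathbb R^d$ are $c$-norming, with $c^2=(1-\eta)L/d$, with probability tending to one.*

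*Proof.* We use the $\varepsilon$-net theorem [4]. For a class of Vapnik–Chervonenkis dimension at most $v$, a sample of size $Cvp^{-1}\log(2/p)$ meets every member of measure at least $p$, with probability at least $1-2^{-v}$. Half-spaces have dimension $d+1$.

A coordinate of a uniform unit vector has density $(1+o(1))\sqrt{d/2\pi}\,(1-t^2)^{(d-3)/2}$. Integrating over $[c,c+d^{-1/2}]$ shows that each cap $\{g:\langle g,u\rangle\ge c\}$, $\|u\|=1$, has measure at least
$$p=\exp\big(-(1-\eta+o(1))L/2\big).$$
Since $K=Ne^{L/2}$, the sample is large enough. □

*Proof of Theorem 1(2).* Fix $\eta$ and put $B=\lceil1/\eta\rceil$. Split the ordered eigenbasis into $B$ consecutive groups, of sizes $N_1\ge\dots\ge N_B\ge N_1-1$. In the span of group $b$, Lemma 2 provides $\lfloor K/B\rfloor$ atoms which are $c_b$-norming, with $c_b^2=(1-\eta)L/N_b$. Let $\mathbf D^\star$ be their union, completed arbitrarily to $K$ atoms. We run the algorithm separately on each component $Y_b$ of $Y$.

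Let $\bar r_b$ be the largest $r_i$ in group $b$. We have $c_b^2\|Y_b\|^2\le\bar r_b^2$ in expectation, and also with probability tending to one. By Proposition 1, together with Jensen's inequality for the expectation, $L$ times the total cost is at most
$$\frac{1+\eta}{1-\eta}\sum_bN_bW(\bar r_b)\le\frac{1+\eta}{1-\eta}\Big(N_1W(1)+\sum_iW(r_i)\Big).$$
The last inequality compares each group with the preceding one. It remains to let $\eta\to0$ slowly with $N$, at a rate which involves neither $f$, $\lambda$ nor the $r_i$. □

**Remark 1.** The estimate in expectation uses only the second moments of $Y$. So the Gaussian law is asymptotically the hardest one with these moments. For white noise one may take $B=1$.

## 4. An entropy inequality for dependent sums

We prove a form of Theorem 3 which allows non-Gaussian signals and some side information $\omega$. We write $h$ for differential entropy and $\mathrm I$ for mutual information, and use their standard properties [7].

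Fix $0<\lambda<\infty$ and $r_1\ge\dots\ge r_N>0$. For a square integrable random vector $Y$ with $h(Y)>-\infty$, define the **entropy deficit**
$$\Delta(Y):=\sum_ir_iq(r_i)\Big(\log\big(\sqrt{2\pi e}\,r_i\big)-h(Y_i\mid Y_{<i})\Big).$$
It vanishes when the $Y_i$ are independent Gaussian variables with variances $r_i^2$.

**Proposition 2.** *Let $\omega,\xi_1,\dots,\xi_J$ take finitely many values. Let $X_0$ be a function of $\omega$, and let $X_j$ be a function of $(\omega,\xi_j)$ for $j\ge1$. Suppose that each pair $(\mu_j,\beta_j)$ satisfies (5), with $\mu_j>0$. Then*
$$2f(r_1)H(\omega)+\sum_{j=1}^J\Big(2\mu_jH(\xi_j)+\beta_j\mathbb E\|X_j\|^2\Big)+\lambda\,\mathbb E\Big\|Y-\sum_{j=0}^JX_j\Big\|^2\ge\sum_iW(r_i)-\Delta(Y).$$

### 4.1. Some notations

A **state** is a triple $(R,\mathcal G,G)$ in which:

- $\mathcal G$ is a $\sigma$-field for which $\omega$ is measurable;
- $G$ is a $\mathcal G$-measurable standard Gaussian vector, independent of $\omega$;
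- $R$ is a square integrable random vector with $h(R\mid\mathcal G)>-\infty$.

We enlarge the probability space whenever independent Gaussian vectors are needed. To each coordinate of a state we attach a correlation and a conditional spread,
$$A_i:=\mathbb E R_iG_i,\qquad s_i:=(2\pi e)^{-1/2}\exp h(R_i\mid R_{<i},\mathcal G).$$
We have $h(R_i\mid R_{<i},\mathcal G)\le h(R_i-A_iG_i)$. The maximal entropy property of the Gaussian law then gives
$$A_i^2+s_i^2\le\mathbb ER_i^2.\tag{7}$$

We also use summation by parts in the following form. If $w_1\ge\dots\ge w_N\ge0$ and $\sum_{i\le k}u_i\le U$ for every $k$, then
$$\sum_iw_iu_i\le w_1U.\tag{8}$$

### 4.2. Two operations on states

The first operation subtracts a discrete vector. The information which this vector carries about $G$ is not available for reducing the entropy given $\mathcal G$.

**Lemma 3.** *Let $\xi$ take finitely many values and let $X$ be a function of $(\omega,\xi)$. Suppose that $\mu\ge w_1\ge\dots\ge w_N\ge0$ and $\alpha_i^2\le4\mu\beta$, where $\mu>0$. Then $(R-X,\mathcal G,G)$ is a state. Passing to it decreases $\sum_i(\alpha_iA_i+2w_i\log s_i)$ by at most*
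$$2\mu H(\xi)+\beta\,\mathbb E\|X\|^2.$$

*Proof.* Put $\iota=\mathrm I(\xi;G\mid\omega)$ and $m=\mathbb E[G\mid\xi,\omega]$. Since $G$ is independent of $\omega$, the number $\iota$ is the average relative entropy of the law of $G$ given $(\xi,\omega)$ with respect to the standard Gaussian law. A law with mean $m$ has relative entropy at least $\|m\|^2/2$. Hence $\mathbb E\|m\|^2\le2\iota$, and the correlation terms decrease by
$$\sum_i\alpha_i\,\mathbb EX_im_i\le\beta\,\mathbb E\|X\|^2+\mu\,\mathbb E\|m\|^2\le\beta\,\mathbb E\|X\|^2+2\mu\iota.$$

For every $k$,
$$h\big((R-X)_{\le k}\mid\mathcal G\big)\ge h(R_{\le k}\mid\mathcal G,\xi)\ge h(R_{\le k}\mid\mathcal G)-H(\xi\mid\mathcal G).$$
Moreover $0\le H(\xi\mid\mathcal G)\le H(\xi\mid G,\omega)\le H(\xi)-\iota$. By the chain rule and (8), the entropy terms decrease by at most $2\mu(H(\xi)-\iota)$. We add the two estimates. □

The second operation converts spread into correlation without decreasing $A_i^2+s_i^2$. It builds on Talagrand's proof of the Gaussian transportation inequality [19]. Its unconditional case with $A_i=0$ is essentially the information-constrained inequality of Bai, Wu and Özgür [2].

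**Lemma 4.** *Given a state and numbers $0<s_i'\le s_i$, there is a state with the same $R$, with spreads $s_i'$, and with correlations*
$$A_i'\ge\sqrt{A_i^2+s_i^2-s_i'^2}.$$

*Proof.* Let $F_i$ be the conditional distribution function of $R_i$ given $(R_{<i},\mathcal G)$. It is absolutely continuous. Let $\Gamma$ be the standard normal distribution function, and put $Z_i=\Gamma^{-1}(F_i(R_i))$. Then $Z$ is a standard Gaussian vector independent of $\mathcal G$. Given $\mathcal G$, the vectors $Z_{\le i}$ and $R_{\le i}$ determine each other almost surely.

Write $R_i=T_i(Z_i)$, where the increasing function $T_i$ depends on $(Z_{<i},\mathcal G)$. Differentiating $F_i\circ T_i=\Gamma$ almost everywhere gives $\log s_i=\mathbb E\log T_i'(Z_i)$. We now use Gaussian integration by parts, in which the singular part of $dT_i$ contributes a nonnegative term, and then Jensen's inequality:
$$\mathbb ER_iZ_i\ge\mathbb ET_i'(Z_i)\ge s_i.$$

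Let $Z'$ be a new independent standard Gaussian vector. Put
$$d_i=s_i'/s_i,\qquad U_i=\sqrt{1-d_i^2}\,Z_i+d_iZ_i',\qquad\mathcal G'=\mathcal G\vee\sigma(U).$$
The pairs $(Z_i,U_i)$ are independent of each other and of $\mathcal G$. Therefore
$$\mathrm I(R_i;U\mid R_{<i},\mathcal G)=\mathrm I(Z_i;U_i)=-\log d_i,$$
and the new spreads are $s_i'$.

Finally, $b_i:=\mathbb ER_iU_i\ge(s_i^2-s_i'^2)^{1/2}$. Define
$$G_i'=\frac{A_iG_i+b_iU_i}{\sqrt{A_i^2+b_i^2}},$$
with $G_i'=G_i$ if the denominator vanishes. Since $(G,U)$ is standard Gaussian and independent of $\omega$, so is $G'$. Its correlations with $R$ are $(A_i^2+b_i^2)^{1/2}$. □

### 4.3. A family of potentials

Fix $r>0$ and put $\bar\mu=rq(r)/2$. For $0<\mu\le\bar\mu$, define $\alpha_\mu\ge0$ by
$$\alpha_\mu^2:=\max_{0<\rho\le r}\big(q(\rho)^2-2\mu q(\rho)/\rho\big).\tag{9}$$
The maximum exists and is nonnegative, since the expression is negative near $0$ and nonnegative at $r$.

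**Lemma 5.** *There are constants $C_\mu$ such that the functions $\varphi_\mu(A,s)=\alpha_\mu A+2\mu\log s+C_\mu$ on $\mathbb R\times(0,\infty)$ have the following properties.*

1. *$\varphi_{\bar\mu}(A,s)=W(r)+rq(r)\log(s/r)$.*
2. *$\varphi_\mu(A,s)\le\lambda(A^2+s^2)$.*
3. *If $\nu\le\mu$, then for every $(A,s)$ there is $s'\in(0,s]$ with*
$$\varphi_\nu\big(\sqrt{A^2+s^2-s'^2},\,s'\big)\ge\varphi_\mu(A,s).$$

*Proof.* Let $\rho_\mu$ attain the maximum in (9). By Lemma 1(2), $\alpha_{\bar\mu}=0$ and we may take $\rho_{\bar\mu}=r$. Put
$$\psi_\mu(\rho)=\max_{A^2+s^2=\rho^2}\varphi_\mu(A,s),$$
and choose $C_\mu$ so that $\psi_\mu(\rho_\mu)=W(\rho_\mu)$. This gives (1).

The maximum on the half circle is attained at a unique point, where $\alpha_\mu=2\mu A/s^2$ and $\psi_\mu'(\rho)=2\mu\rho/s^2$. Hence $p_\mu:=\psi_\mu'$ is the positive root of $p^2-2\mu p/\rho=\alpha_\mu^2$, that is,
$$p_\mu(\rho)=\mu/\rho+\sqrt{\mu^2/\rho^2+\alpha_\mu^2}.$$
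By (9), $p_\mu\ge q$ on $(0,r]$, with equality at $\rho_\mu$. Consequently
$$\psi_\mu\le W\ \text{ on }(0,\rho_\mu],\qquad\psi_\mu\ge W\ \text{ on }[\rho_\mu,r].\tag{10}$$
For $\rho\ge\rho_\mu$ we have $p_\mu(\rho)/\rho\le q(\rho_\mu)/\rho_\mu\le2\lambda$. With (10) and $W(\rho)\le\lambda\rho^2$, this gives $\psi_\mu(\rho)\le\lambda\rho^2$ for all $\rho$, which is (2).

Now let $\nu<\mu$, so that $\alpha_\nu\ge\alpha_\mu$. The difference $p_\mu-p_\nu$ has the sign of
$$p_\mu^2-2\nu p_\mu/\rho-\alpha_\nu^2=2(\mu-\nu)p_\mu/\rho-(\alpha_\nu^2-\alpha_\mu^2),$$
which is strictly decreasing in $\rho$. It is nonnegative at $\rho_\nu$, where $p_\nu=q$, and nonpositive at $\rho_\mu$, where $p_\mu=q$. So $\rho_\nu\le\rho_\mu$, and $\psi_\mu-\psi_\nu$ attains its maximum over $(0,\infty)$ in $[\rho_\nu,\rho_\mu]$. On this interval (10) gives $\psi_\mu\le W\le\psi_\nu$. Hence $\psi_\mu\le\psi_\nu$ everywhere.

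To prove (3) we may assume $A\ge0$, since replacing $A$ by $|A|$ does not decrease $\varphi_\mu$. The case $\nu=\mu$ is then trivial. For $\nu<\mu$, put $\rho^2=A^2+s^2$ and let $(A_*,s_*)$, with $A_*\ge0$, attain $\psi_\nu(\rho)$. If $s_*\le s$, take $s'=s_*$. Otherwise $s<s_*$ and $A>A_*$, and we take $s'=s$. Since $\varphi_\mu-\varphi_\nu$ is non-increasing in $A$ and increasing in $s$,
$$(\varphi_\mu-\varphi_\nu)(A,s)\le(\varphi_\mu-\varphi_\nu)(A_*,s_*)\le\psi_\mu(\rho)-\psi_\nu(\rho)\le0.\qquad\square$$

### 4.4. Proofs

*Proof of Proposition 2.* Apply Lemma 5 with $r=r_i$, and call the resulting objects $\bar\mu_i$ and $\varphi^i_\mu$. By Lemma 1, $f(r_1)\ge\bar\mu_1\ge\dots\ge\bar\mu_N$. For $0<\mu\le\infty$, define the potential of a state by
$$\Phi_\mu:=\sum_i\varphi^i_{\min(\mu,\bar\mu_i)}(A_i,s_i).$$
Order the indices $j\ge1$ so that $\mu_1\ge\dots\ge\mu_J$, and put $\mu_0=\infty$.

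We start from $R=Y-X_0$, a Gaussian vector $G$ independent of everything else, and $\mathcal G=\sigma(\omega,G)$. For every $k$ we have $h(R_{\le k}\mid\mathcal G)\ge h(Y_{\le k})-H(\omega)$. By Lemma 5(1) and (8),
$$\Phi_\infty\ge\sum_iW(r_i)-\Delta(Y)-2f(r_1)H(\omega).$$

For $j=1,\dots,J$ we perform two operations. First, Lemma 5(3) and Lemma 4 give a state with the same $R$ whose potential $\Phi_{\mu_j}$ is at least the previous value of $\Phi_{\mu_{j-1}}$.

Second, we subtract $X_j$ from $R$. The weights $w_i=\min(\mu_j,\bar\mu_i)$ are non-increasing in $i$ and at most $\mu_j$. The coefficient of $A_i$ is zero if $\mu_j\ge\bar\mu_i$. Otherwise its square is at most $4\mu_j\beta_j$, by Lemma 1(4). So Lemma 3 applies, and $\Phi_{\mu_j}$ decreases by at most $2\mu_jH(\xi_j)+\beta_j\mathbb E\|X_j\|^2$.

At the end $R=Y-\sum_{j\ge0}X_j$. By Lemma 5(2) and (7), the potential is then at most $\lambda\mathbb E\|R\|^2$. □

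*Proof of Theorem 3.* Work in an ordered eigenbasis, so that $\Delta(Y)=0$. Take $\omega$ constant, $X_0=0$ and $\xi_j=X_j$. Choose $(\mu_j,\beta_j)$ by Lemma 1(3) at $z=\sigma_j/\sqrt{h_j}$. □

## 5. Lower estimates for arbitrary dictionaries

To apply Proposition 2 to an expansion, we must discretize its coefficients. Small coefficients are rounded at random, as in Maurey's method [16], so that the errors do not add up even in a coherent dictionary. Large coefficients are placed in the side information.

Dividing $f$ and $\lambda$ by $f(1)$, we may assume that $f(1)=1$. We also assume $L\ge1$, $\lambda<\infty$ and $1\ge r_1\ge\dots\ge r_N>0$, and we put
$$\delta:=(1+\lambda)^2N/\sqrt L.$$

**Proposition 3.** *Let $Y$ be a random vector with $\|Y\|^2\le2N$ and $\Delta(Y)\le2N/\sqrt L$. For every dictionary of $K$ atoms,*
$$L\,\mathbb E\,\mathcal E_{f,\lambda}(\mathbf D,Y/\sqrt L)\ge\sum_iW(r_i)-C\delta,$$
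*where $C$ is an absolute constant. If $f(t)=t^\tau$ with $0<\tau\le1$, the assumption $\|Y\|^2\le2N$ may be replaced by boundedness of $Y$, and $C$ then depends on $\tau$.*

*Proof.* The infimum in (1) may be taken over rational vectors, so it suffices to consider a measurable choice $x=x(Y)$. Put $R=Y-\sqrt L\,\mathbf Dx$. We must bound
$$T:=\mathbb E\big(L\|x\|_f+\lambda\|R\|^2\big)$$
from below. Since $W(r_i)\le\lambda$, we may assume $T\le\lambda N$. Then
$$\mathbb E\|x\|_f\le\lambda N/L.\tag{11}$$

A variable with values in $\{0,\pm1\}$ which is nonzero with probability $p$ has entropy at most $p\log(2e/p)$. This is at most $p\log(2/u)+u$ for any $u>0$. Take $u=N/(KL)$. For $K$ such variables $\xi_k$, of which $m$ are nonzero on average, we obtain
$$2\sum_kH(\xi_k)\le\big(L+2\log(2L)\big)m+2N/L.\tag{12}$$

*Large coefficients.* Let $S=\{k:|x_k|>1\}$, so that $|S|\le\sum_{k\in S}f(|x_k|)$. Let $P$ be the orthogonal projection onto the span of $\{g_k\}_{k\in S}$, and let $Q=\mathrm{Id}-P$. Fix an orthonormal basis of this span for each possible $S$. Round the coordinates of $PY$ in that basis to the nearest integers. Call the integer vector $a$ and the corresponding point $X_0$. Put $\omega=(S,a)$.

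We have $\|PY-X_0\|^2\le|S|/4$ and $\|a\|_1\le\sqrt{2N|S|}+|S|/2$. Comparison with the probability $\frac13 2^{-|n|}$ on the integers gives
$$H(a\mid S)\le\mathbb E\big(|S|\log3+\|a\|_1\log2\big)=O(\delta),$$
by (11). Applying (12) to the indicators of $S$, we find
$$2f(r_1)H(\omega)\le L\,\mathbb E\sum_{k\in S}f(|x_k|)+O(\delta).\tag{13}$$

*Small coefficients.* Let $M=\lceil\sqrt L\rceil$. Given $Y$, round each $x_k$ with $k\notin S$ to an adjacent multiple $x_k'$ of $1/M$, independently and without bias. By concavity, $\mathbb E[f(|x_k'|)\mid Y]\le f(|x_k|)$. The conditional variance of $x_k'$ is at most $|x_k|/M\le f(|x_k|)/M$.

For $1\le j\le M$, let $\xi_{jk}=\mathrm{sign}(x_k')$ if $k\notin S$ and $|x_k'|=j/M$, and let $\xi_{jk}=0$ otherwise. The vector
$$X_{jk}=\sqrt L\,(j/M)\,\xi_{jk}\,Qg_k$$
is a function of $(\omega,\xi_{jk})$. Choose $(\mu_j,\beta_j)$ by Lemma 1(3) at $z=j/M$, and note that $\mu_j\le1$. Applying (12) for each $j$ gives
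$$\begin{aligned}\sum_{j,k}\Big(2\mu_jH(\xi_{jk})+\beta_j\mathbb E\|X_{jk}\|^2\Big)&\le\big(L+2\log(2L)\big)\mathbb E\sum_{k\notin S}f(|x_k'|)+\frac{2MN}L\\&\le L\,\mathbb E\sum_{k\notin S}f(|x_k|)+O(\delta).\end{aligned}\tag{14}$$

*The residual.* Since $Qg_k=0$ for $k\in S$,
$$Y-X_0-\sum_{j,k}X_{jk}=(PY-X_0)+QR+\sqrt L\sum_{k\notin S}(x_k-x_k')Qg_k.$$
The first two terms are orthogonal. Given $Y$, the terms of the last sum are independent and centered. By (11),
$$\lambda\,\mathbb E\Big\|Y-X_0-\sum_{j,k}X_{jk}\Big\|^2\le\lambda\,\mathbb E\Big(\frac{|S|}4+\|R\|^2+\frac LM\|x\|_f\Big)\le\lambda\,\mathbb E\|R\|^2+O(\delta).\tag{15}$$
Inserting (13), (14) and (15) into Proposition 2 yields $T\ge\sum_iW(r_i)-O(\delta)$.

*The case $f(t)=t^\tau$.* If $Y$ is merely bounded, we may take $x$ bounded. We then round the large coefficients in the same way as the small ones, and set
$$Q=\mathrm{Id},\qquad a=(Mx_k')_{k\in S},\qquad X_0=\sqrt L\sum_{k\in S}x_k'g_k.$$
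Every rounding variance is still at most $f(|x_k|)/M$, so (14) and (15) remain true. Comparison with the probability $3/(\pi^2n^2)$ on the nonzero integers gives
$$H(a\mid S)\le\mathbb E\sum_{k\in S}\big(2+2\log(2M|x_k|)\big)\le C_\tau\log(2M)\,\mathbb E\|x\|_\tau=O_\tau(\delta).$$
So (13) remains true as well. □

**Corollary 1.** *Under the assumptions of this section, let $Y$ be as in Theorem 1. For every dictionary of $K$ atoms, with probability at least $1-3e^{-N/(8L)}$,*
$$L\,\mathcal E_{f,\lambda}(\mathbf D,Y)\ge\sum_iW(r_i)-C(1+\lambda)^2N/\sqrt L.$$

*Proof.* Write $\sqrt L\,Y_i=r_iZ_i$ in the eigenbasis. Let $\mathcal T$ be the event that
$$\Big|\sum_{i\le k}(Z_i^2-1)\Big|\le N/\sqrt L\quad\text{for all }k.$$
We have $\mathbb Ee^{t(Z_i^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. Doob's maximal inequality therefore gives $\mathbb P(\mathcal T)\ge1-2e^{-N/(8L)}$.

Suppose that the stated estimate fails on an event $\Omega$ of probability larger than $3e^{-N/(8L)}$. Let $Y'$ have the law of $\sqrt L\,Y$ conditioned on $\Omega\cap\mathcal T$. Then $\|Y'\|^2\le2N$. The density of $Y'_{\le k}$ is at most $e^{N/(8L)}$ times the Gaussian density. By the definition of $\mathcal T$,
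$$h(Y'_{\le k})\ge\sum_{i\le k}\log\big(\sqrt{2\pi e}\,r_i\big)-\frac N{2\sqrt L}-\frac N{8L}.$$
Since $r_1q(r_1)\le2$, inequality (8) gives $\Delta(Y')\le2N/\sqrt L$. Proposition 3 applied to $Y'$ now contradicts the definition of $\Omega$. □

*Proof of Theorem 1(1).* For finite $\lambda$ this is Corollary 1. For $\lambda=\infty$, use $\mathcal E_{f,\infty}\ge\mathcal E_{f,\lambda'}$ with a fixed $\lambda'$ so large that $W_{f,\lambda'}\ge W_{f,\infty}-\varepsilon/2$ on $[0,1]$. The estimate in expectation follows because the cost is nonnegative and $\sum_iW(r_i)\le NW(1)$. □

## 6. Explicit estimates for the $\ell^\tau$ measures

### 6.1. The size of $\tau$-convex hulls

*Proof of Theorem 2.* By Lemma 2 with $B=1$, there is a $c$-norming dictionary with $c^2=(1-\eta)L/N$. By Proposition 1, every $y$ has an exact representation in it with
$$\|x\|_\tau\le(1+\eta)\,c_\tau\,c^{\tau-2}\|y\|^\tau.$$
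As $\eta$ is arbitrary, this gives the lower estimate for the inradius, hence also for the volume radius.

Conversely, fix $0<\varepsilon<1$ and choose a finite $\lambda$ with $W_{f,\lambda}(1)>(1-\varepsilon/2)c_\tau$, where $f(t)=t^\tau$. For an arbitrary dictionary put
$$\Omega=\big((1-\varepsilon)c_\tau N/L\big)^{1/\tau}B_\tau(\mathbf D).$$
Suppose that $\sqrt L\,\Omega$ has volume at least $(2\pi e)^{N/2}$, and let $Y$ be uniform on it. With all $r_i=1$ we have $\Delta(Y)\le0$. Proposition 3 then gives
$$(1-\varepsilon)c_\tau N\ge(1-\varepsilon/2)c_\tau N-O(N/\sqrt L),$$
which is false for large $L$.

A ball of volume $(2\pi e)^{N/2}$ has radius $(1+o(1))\sqrt N$. So the volume radius of $\Omega$ is at most $(1+o(1))\sqrt{N/L}$, uniformly in $\mathbf D$. We rescale and let $\varepsilon\to0$. □

### 6.2. Dependence of the representation on the measure

The dictionary $\mathbf D^\star$ serves all concave measures. In contrast with the highly sparse case of [12], no single representation of a typical signal does.

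**Corollary 2.** *Assume (2), let $Y$ be as in Theorem 1 with $\Sigma=\mathrm{Id}$, and fix $0<\tau<\tau'\le1$. There is $\varepsilon>0$ such that, with probability tending to one uniformly in $\mathbf D$, no representation $Y=\mathbf Dx$ satisfies both*
$$\|x\|_\tau\le(c_\tau+\varepsilon)N/L\qquad\text{and}\qquad\|x\|_{\tau'}\le(c_{\tau'}+\varepsilon)N/L.$$

*Proof.* Take $f(t)=t^\tau+t^{\tau'}$. The quotient in (3) tends to infinity as $\kappa\to0$, so its infimum is attained. By Example 1, no $\kappa$ minimizes both of its terms. Hence $W_{f,\infty}(1)>c_\tau+c_{\tau'}$, and Theorem 1(1) applies. □

## 7. Conclusion

For Gaussian signals in the highly redundant regime, the optimal cost over all dictionaries is $L^{-1}\sum_iW(r_i)$, up to an error $o(N/L)$. This holds for every concave sparseness measure for which $W$ is finite. One dictionary attains it for all such measures, and the measure enters only through the step length and the stopping rule of Matching Pursuit. In that dictionary, the greedy algorithm therefore reaches the global minimum of the non-convex problem (1) on typical signals, up to the same error.

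Three cases remain open. For a non-concave $f\in\mathcal M$, the least concave majorant lies between $f$ and $2f$, so our results determine the optimal cost only within a factor of two. When the eigenvalues decay so fast that $\sum_iW(r_i)=o(N)$, the error term may dominate. When $K/N$ stays bounded, Theorem 3 still holds, but we do not know the optimal dictionary or whether it depends on the sparseness measure.
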